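\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact Sample Size Thresholds for\\ Causal Invertible VARMA Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many observations are needed for inference over the causal invertible region of an $m$-variate Gaussian VARMA$(p,q)$ model, $m\ge2$. The exact likelihood is almost surely unbounded when the sample size $n$ is below $N=(m+1)p+(m^2-1)q+m$, and almost surely bounded when $n\ge N$. A single moving average lag thus makes the requirement quadratic in the dimension, although a count of parameters suggests that it is linear. The obstruction applies to every method: $N$ is also the exact threshold for estimating $\log\det\Sigma$, where $\Sigma$ is the innovation variance, and for density forecasting with bounded risk. For point forecasts the threshold is $N-m$.

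We also settle a question of Roy, McElroy and Linton on flat priors. Under the prior that is flat in the coefficients and proportional to $(\det\Sigma)^{-a}$, the posterior is almost surely proper iff $n>2m-2a$ when $a<1$, and iff $n\ge N$ when $a\ge1$. In particular, the completely flat prior needs exactly $2m+1$ observations, whatever the orders. The proof rests on a sharp volume estimate for pairs of stable matrix polynomials. In mixed models the lag-one coefficients have no posterior mean at any sample size.

\medskip
\noindent{\bf keywords}: Maximum likelihood threshold; Posterior propriety; Schur stability; Minimax risk; Matrix pencil
\end{abstract}

\section{Introduction}

This article finds the number of observations required for inference over the whole causal invertible region of a Gaussian vector autoregressive moving average (VARMA) model. For $m\ge2$ series and orders $(p,q)$ the number is
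\begin{equation}
N=(m+1)p+(m^2-1)q+m. \label{N}
\end{equation}
Below $N$ the likelihood is unbounded, the usual noninformative prior gives an improper posterior, and no density forecast has bounded risk. All three difficulties disappear at $N$. For example, a VARMA$(1,1)$ model for 20 series has 1010 parameters, so that the data outnumber the parameters after 51 time points. With probability one, the maximum likelihood estimator does not exist at any sample size below 440.

Imposing causality and invertibility is by now a solved computational problem. Ansley and Kohn \cite{ak} and Roy, McElroy and Linton \cite{rml} parameterized the region by unconstrained quantities, Heaps \cite{heaps} built priors in such coordinates, and Paulin and Elvira \cite{pe} use them for penalized fits with up to 40 series. See \cite{duker} for a review. These methods give access to the entire region, which is unbounded when $m\ge2$. They leave open whether the likelihood can be maximized or integrated over it. In Section~2.2 of \cite{rml}, the first option considered for a Bayesian analysis is the flat prior on the region, and the propriety of its posterior is left unresolved.

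The closest earlier work on the likelihood is that of Deistler and P\"otscher \cite{dp}; see also \cite{hd}. They studied its boundary behavior and showed that, for non-degenerate data, a maximum exists over an enlarged parameter space. The easy half of our first theorem, boundedness under a rank condition on the data, is in the same spirit. What is new there is the matching failure at every $n<N$. Sample size thresholds for the likelihood have been studied for independent data in graphical models \cite{gs} and matrix normal models \cite{dkh,dm}, and critical points of univariate time series likelihoods are counted in \cite{ar}. We know of no earlier sharp threshold for a vector model with a moving average part.

On the Bayesian side, propriety is understood for vector autoregressions with the conditional likelihood and unconstrained coefficients, where the model is a linear regression \cite{sn}. That reduction is unavailable for the exact likelihood on the causal invertible region. Flat priors are known to produce Cauchy-type tails in cointegration models \cite{kvd}, and our result on posterior means is a counterpart for VARMA models.

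The proofs use two quoted results beyond classical prediction theory and polynomial inequalities: the Carbery--Wright inequality \cite{cw} and Edelman's Jacobian for the real Schur decomposition \cite{edelman}. Our volume estimate is a height integral in the sense of \cite{ct}. The order of integration in its proof was suggested by the lexicographic degenerations of products of minors in \cite{knutson}. All proofs are in the Appendix.

\section{Causal Invertible VARMA Process}

In this section we fix the model and the inferential questions.

\subsection{Background}

Unless stated otherwise, $m\ge2$, $p+q\ge1$ and $n\ge1$. Let $\{X_t\}$ be the stationary solution of
\[
\Phi(B)X_t=\Theta(B)Z_t,\qquad Z_t\stackrel{iid}{\sim}N(0,\Sigma),
\]
where $B$ is the back-shift operator, $\Phi(z)=I-\sum_{j=1}^p\Phi_jz^j$ and $\Theta(z)=I+\sum_{j=1}^q\Theta_jz^j$. A square matrix polynomial is {\it stable} if its determinant has no zero in $|z|\le1$. The reciprocals of the zeros are its {\it inverse roots}. The causal invertible region is
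\[
\fP=\{\theta=(\Phi,\Theta,\Sigma):\ \Phi\mbox{ and }\Theta\mbox{ are stable},\ \Sigma\mbox{ is positive definite}\}.
\]
We write $\Psi=\Phi^{-1}\Theta=\sum_j\Psi_jz^j$, and $\Gamma_n(\theta)$ for the covariance matrix of the sample $X=\mathrm{Vec}(X_1,\ldots,X_n)\in\R^{mn}$.

\subsection{Likelihood, priors and forecasts}

The exact likelihood is
\[
\cL(\theta;x)=(2\pi)^{-mn/2}\{\det\Gamma_n(\theta)\}^{-1/2}\exp\{-\tfrac12x'\Gamma_n(\theta)^{-1}x\}.
\]
``Almost every $x$'' refers to Lebesgue measure. Such statements hold with probability one whenever the data have a density, whether or not the model is correct.

For $a\in\R$ consider the prior
\[
\pi_a(\mathrm d\theta)=(\det\Sigma)^{-a}\dd\Phi\dd\Theta\dd\Sigma\qquad\mbox{on }\fP .
\]
The flat prior is $\pi_0$. The choice $a=(m+1)/2$ combines flat coefficients with the usual Jeffreys prior for $\Sigma$. The posterior is proper if $\int\cL(\theta;x)\pi_a(\mathrm d\theta)<\infty$.

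A density forecast is a conditional probability density $g(y\mid x)$ for $X_{n+1}$ given $X=x$. If $p_\theta(y\mid x)$ is the true conditional density, the risk of $g$ is
\[
\mathcal R(\theta,g)=\E_\theta\log\frac{p_\theta(X_{n+1}\mid X)}{g(X_{n+1}\mid X)} .
\]

\section{First order vector moving average}

The source of the term $m^2$ in \eqref{N} can be seen in the model $X_t=Z_t+\Theta_1Z_{t-1}$. Look for row vectors $v_0,\ldots,v_{m-1}$ such that
\begin{equation}
v_0x_t+v_1x_{t-1}+\cdots+v_{m-1}x_{t-m+1}=0,\qquad t=m,\ldots,n. \label{ma1}
\end{equation}
These are $n-m+1$ homogeneous equations in $m^2$ unknowns, so there is a nonzero solution when $n<m^2+m-1$. Suppose that the $v_j$ are linearly independent, and define $\Theta_1$ by
\[
v_j\Theta_1=-v_{j+1}\quad(0\le j<m-1),\qquad v_{m-1}\Theta_1=0 .
\]
This matrix is nilpotent, so the model is invertible. Under it, $\sum_jv_jX_{t-j}=v_0Z_t$. By \eqref{ma1}, one linear combination of the innovations is then fitted exactly, and the likelihood diverges as its variance tends to zero. The $m^2$ coefficients need not be shared among the $m$ equations. Essentially all of them can be spent on one.

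The same model shows why propriety is not evident. Conjugation by a diagonal matrix preserves both stability and volume, and it can move a small ball around a nonzero nilpotent matrix to infinitely many disjoint positions. The invertible region therefore has infinite volume. In the VARMA$(1,1)$ model the likelihood is moreover constant along the unbounded set $\Theta_1=-\Phi_1$.

\section{Thresholds for Causal Invertible VARMA$(p,q)$}

\subsection{Maximum likelihood}

Put $d=p+(m-1)q$, so that $N=(m+1)d+m$. Multiplying the model equation by the adjugate of $\Theta(B)$ gives
\begin{equation}
M(B)X_t=b(B)Z_t,\qquad M=(\adj\Theta)\Phi,\quad b=\det\Theta . \label{adj}
\end{equation}
Here $M(0)=I$, $\deg M\le d$, and $|b(z)|\le2^{mq}$ on the unit circle.

Let $\cA_d$ be the affine space of $1\times m$ polynomials $v(z)=\sum_{j=0}^dv_jz^j$ such that the last entry of $v_0$ is one. The first result says that stability places essentially no restriction on a single linear combination of the rows of $M$.

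\begin{proposition}\label{prop:real}
For every $v\in\cA_d$ outside a proper algebraic subset there are stable $\Phi$ and $\Theta$ of degrees at most $p$ and $q$, with $\Phi(0)=\Theta(0)=I$ and coefficients rational in $v$, such that $\det\Theta\equiv1$ and $v=v(0)(\adj\Theta)\Phi$.
\end{proposition}

\begin{thm}\label{thm:ml}
If $n<N$, then $\sup_{\theta\in\fP}\cL(\theta;x)=\infty$ for almost every $x$. If $n\ge N$, then $\sup_{\theta\in\fP}\cL(\theta;x)<\infty$ for almost every $x$.
\end{thm}

Table~\ref{tab} gives some values of $N$. Each moving average lag costs as many observations as $m-1$ autoregressive lags.

\begin{table}[ht]
\centering
\caption{The threshold $N$ for several dimensions and orders.}\label{tab}
\begin{tabular}{lrrrrr}
\hline
 & $m=3$ & $m=7$ & $m=10$ & $m=20$ & $m=40$\\
\hline
VAR$(1)$ & 7 & 15 & 21 & 41 & 81\\
VAR$(4)$ & 19 & 39 & 54 & 104 & 204\\
VMA$(1)$ & 11 & 55 & 109 & 419 & 1639\\
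VARMA$(1,1)$ & 15 & 63 & 120 & 440 & 1680\\
VARMA$(4,4)$ & 51 & 231 & 450 & 1700 & 6600\\
\hline
\end{tabular}
\end{table}

\begin{remark}
In the proof of Proposition~\ref{prop:real} the inverse roots of $\Phi$ can be taken as small as desired. Confining all inverse roots to a small disc therefore does not lower the threshold. Since $\cL$ is continuous on $\fP$, neither does any identifiability condition that holds on a dense subset.
\end{remark}

\subsection{Estimation and forecasting by arbitrary methods}

An unbounded likelihood could be a defect of one estimator only. The next theorem shows that here the data themselves are insufficient.

\begin{thm}\label{thm:risk}
In the following statements $\theta$ ranges over $\fP$.
\begin{enumerate}
\item[(a)] If $n\ge N$, there is a statistic $T$ with $\sup_\theta\E_\theta|T-\log\det\Sigma|<\infty$. If $n<N$, every real-valued statistic $T$, randomized or not, has
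\[
\inf_\theta\PP_\theta(T\le\log\det\Sigma)=0 .
\]
\item[(b)] There is a density forecast $g$ with $\sup_\theta\mathcal R(\theta,g)<\infty$ iff $n\ge N$.
\item[(c)] If $n\ge N-m$, there is a point forecast $\widehat X_{n+1}$ with
\[
\sup_\theta\E_\theta\log\big(1+|\Sigma^{-1/2}(X_{n+1}-\widehat X_{n+1})|\big)<\infty .
\]
If $n<N-m$, then for every point forecast and every $C<\infty$,
\[
\inf_\theta\PP_\theta\big(|\Sigma^{-1/2}(X_{n+1}-\widehat X_{n+1})|\le C\big)=0 .
\]
\end{enumerate}
\end{thm}

Thus, below $N$, every positive lower confidence bound for $\det\Sigma$ has confidence coefficient zero. The procedures that attain the thresholds are explicit. Their bounds require no margin from the unit circle, no bound on the coefficients and no condition on $\Sigma$.

\section{Flat Priors on the Causal Invertible Region}

\subsection{Volume of the region}

For a matrix polynomial $P$, let $\|P\|$ be the Euclidean norm of all its coefficients, and let $\wedge^jP$ be the matrix of its $j\times j$ minors. We measure the size of a parameter by its {\it height} $H(\theta)$, the Euclidean norm of the coefficients of all $m\times m$ minors of
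\[
[\,\Phi(z),\ \Theta(z)\Sigma^{1/2}\,].
\]
Sets of bounded height are unbounded in $\fP$, because of cancellation within the minors. The following estimate for polynomials of degree one controls how much volume such cancellation can occupy.

\begin{proposition}\label{prop:pencil}
Let $\eta>0$ and $0<\gamma<1$. If $\mathcal B$ is a bounded measurable set of stable $R\times R$ pencils $P(z)=P_0+P_1z$, then
\[
\int_{\mathcal B}|\det P_0|^{\eta-R-1}\prod_{j=1}^{R-1}\|\wedge^jP\|^{-2\gamma}\dd P_0\dd P_1<\infty .
\]
\end{proposition}

A state space realization, normalized by a Stein equation, transfers this estimate to all orders.

\begin{thm}\label{thm:vol}
Let $a<1$ and $s>0$. Then $\int_\fP H(\theta)^{-s}\pi_a(\mathrm d\theta)<\infty$ iff $s>2m-2a$.
\end{thm}

The critical exponent is that of white noise. The $(p+q)m^2$ coefficients leave it unchanged, although they range over a set of infinite volume.

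\subsection{Posterior propriety}

\begin{thm}\label{thm:prop}
Consider the posterior under $\pi_a$.
\begin{enumerate}
\item[(a)] Let $a<1$. It is proper for almost every $x$ if $n>2m-2a$, and improper for every $x$ otherwise.
\item[(b)] Let $a\ge1$. It is proper for almost every $x$ if $n\ge N$, and improper for almost every $x$ otherwise.
\end{enumerate}
\end{thm}

With $a=0$ this answers the question in \cite{rml}: the flat prior gives a proper posterior exactly when $n\ge2m+1$. For the VARMA$(1,1)$ model with 20 series, the flat prior needs 41 observations. Inserting the factor $(\det\Sigma)^{-(m+1)/2}$ raises the requirement to 440.

\begin{remark}
A proper inverse Wishart density is bounded by a multiple of $(\det\Sigma)^{-3/4}$. Combined with flat coefficients, it therefore gives an almost surely proper posterior whenever $n\ge2m-1$.
\end{remark}

\subsection{Posterior means}

Propriety does not make the posterior mean available as an estimator.

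\begin{thm}\label{thm:mean}
Let $p,q\ge1$, and let the prior on $\fP$ be $\omega(\Sigma)\dd\Phi\dd\Theta\dd\Sigma$ with $\omega$ positive and continuous. For every $n$ and every $x$ at which the posterior is proper, each entry of $\Phi_1$ and each entry of $\Theta_1$ has infinite posterior absolute mean.
\end{thm}

\section{Discussion}

The parameterizations of \cite{ak,rml} cover all of $\fP$, and Theorem~\ref{thm:ml} applies to any optimization carried out through them. When $n<N$, a reported maximizer of the exact likelihood is almost surely not a global one. A lower bound on $\Sigma$ or a proper prior removes the divergence. By Theorem~\ref{thm:risk}(a), any uniformly valid lower bound on $\det\Sigma$ must then rely on such added information. The quadratic cost is due to the matrix character of the moving average operator. If $\Theta$ is a scalar polynomial times $I$, then \eqref{adj} holds with $M=\Phi$ and $b$ equal to that polynomial, and our proof bounds the likelihood as soon as $n\ge(m+1)p+m$.

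Several questions are not addressed. For $n\ge N$ we prove that the supremum of the likelihood is finite, but it need not be attained in the open set $\fP$; see \cite{dp}. The constants in Theorem~\ref{thm:risk} have not been optimized. The case $m=1$ is different, because stability then restricts $v$ and Proposition~\ref{prop:real} fails. Thresholds for echelon, reduced rank and sparse submodels remain to be found.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lemma}{0}

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ that does not depend on the varying parameters, and $f\asymp g$ if also $g\lesssim f$. A rational map is {\it dominant} if its image contains an open set. The preimage of a proper algebraic set under such a map lies in a proper algebraic set. Proposition~\ref{prop:real} and Lemmas~\ref{lem:hankel}--\ref{lem:mix} also hold for $p=q=0$, with the same proofs.

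\begin{proof}[Proof of Proposition~\ref{prop:real}]
We first remove one autoregressive factor. Let $v\in\cA_k$ with $k\ge1$, and put $\tilde v(\lambda)=\lambda^kv(1/\lambda)$. Fix distinct $\lambda_1,\ldots,\lambda_m\in(-1,1)$, and let $a_{ij}$ be the $j$th entry of $\tilde v(\lambda_i)$. With indices taken modulo $m$, set
\[
y_i=a_{i,i+1}e_i-a_{ii}e_{i+1}.
\]
Then $\tilde v(\lambda_i)y_i=0$ and $\det[y_1,\ldots,y_m]=\prod_ia_{i,i+1}-\prod_ia_{ii}$. This polynomial in $v$ is nonzero, as is seen by taking the first entry of $\tilde v$ to be $\lambda-\lambda_1$ and the others to be $(\lambda-2)^k$.

Off its zero set, define $Y=Y(v)$ by $Yy_i=\lambda_iy_i$. The remainder of $\tilde v$ on right division by $\lambda I-Y$ is $\sum_jv_jY^{k-j}$. It annihilates every $y_i$ and hence vanishes. Thus
\[
v(z)=w(z)(I-Yz),\qquad w\in\cA_{k-1},
\]
where $w$ and $Y$ are rational in $v$ and $I-Yz$ is stable.

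The map $v\mapsto w$ is dominant. Indeed, let $v^0=w^0(I-Y^0z)$ be one such factorization, and put $v=w(I-Y^0z)$ for $w$ near $w^0$. The row $\tilde v(\lambda_i)$ is nonzero on the plane spanned by $e_i,e_{i+1}$, and it annihilates $y_i(v^0)$, which lies in that plane. So $y_i(v)$ is proportional to $y_i(v^0)$. Hence $Y(v)=Y^0$, and $v$ is mapped to $w$.

Repeating the step $p$ times gives $v=w\Phi$, with $\Phi$ stable and $v\mapsto w\in\cA_{(m-1)q}$ dominant. If $q=0$ we are done. Otherwise consider the equation
\[
w(z)\Theta(z)=w(0),\qquad\Theta(0)=I .
\]
For each column of $\Theta$, the coefficients of $z,\ldots,z^{mq}$ give $mq$ linear equations in $mq$ unknowns. At $w=(z^{(m-1)q},\ldots,z^q,1)$ the matrix of this system is a permutation matrix. So for generic $w$ there is a unique solution, rational in $w$. It satisfies $w\det\Theta=w(0)\adj\Theta$. The right side has degree at most $(m-1)q$, which is the degree of a generic $w$. Therefore $\det\Theta\equiv1$ and $w=w(0)\adj\Theta$. Finally, $w(0)=v(0)$.
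\end{proof}

To prove Theorem~\ref{thm:ml} we need two lemmas. For $n>d$, let $\cH(x)$ be the $m(d+1)\times(n-d)$ matrix with columns $\mathrm{Vec}(x_t,\ldots,x_{t-d})$, $t=d+1,\ldots,n$. It is square when $n=N$. Identifying $v$ with $(v_0,\ldots,v_d)$, we have $v\cH(x)=(v(B)x_t)_{d<t\le n}$.

\begin{lemma}\label{lem:hankel}
The matrix $\cH(x)$ has full rank for almost every $x$. If $n=N-1$, the equation $v\cH(x)=0$ defines a dominant rational map $x\mapsto v(x)\in\cA_d$.
\end{lemma}

\begin{proof}
Let $n=N$, put $x_{j(d+1)}=e_{m+1-j}$ for $1\le j\le m$, and let all other $x_t$ be zero. Every window of length $d+1$ contains exactly one nonzero term, and $\cH(x)$ is a permutation matrix. Hence $\det\cH$ is a nonzero polynomial. Deleting or adding columns gives the first assertion for every $n$.

Now delete $x_1$ from this example. The resulting matrix, with its $m$th row removed, is again a permutation matrix. So for generic $x$ of length $N-1$ the equation has a unique solution $v(x)\in\cA_d$, which is rational in $x$. Let $x^0$ be such a point and let $v$ be near $v(x^0)$. Adjusting the last coordinates of $x^0_{d+1},\ldots,x^0_n$ in turn produces $x$ near $x^0$ with $v\cH(x)=0$. Thus the map is dominant.
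\end{proof}

We use the following coordinates for $\Sigma$. Let $\Omega$ be its leading $(m-1)\times(m-1)$ block. Let $c$ be the row vector with last entry one for which $cZ_t$ is uncorrelated with the first $m-1$ coordinates of $Z_t$, and let $\sigma=c\Sigma c'$. Then
\begin{equation}
\det\Sigma=\sigma\det\Omega,\qquad \mathrm d\Sigma=\det\Omega\dd\Omega\dd c\dd\sigma . \label{coords}
\end{equation}
Write $\theta=(u,\sigma)$ with $u=(\Phi,\Theta,c,\Omega)$. The process is still defined at $\sigma=0$, and $\Gamma_n(u,\sigma)$ decreases to $\Gamma_n(u,0)$ in the Loewner order as $\sigma\downarrow0$.

Put $v_u=c(\adj\Theta)\Phi\in\cA_d$. Call $u$ {\it regular} if the map $u\mapsto v_u$ is a submersion at $u$, the degree of $v_u$ is exactly $d$, and its entries have no common complex zero. The regular points form an open set.

\begin{lemma}\label{lem:range}
Regular points exist. At a regular $u$, the matrix $\Gamma_n(u,0)$ is nonsingular if $n\le d$, and has range $\{x:v_u\cH(x)=0\}$, of codimension $n-d$, if $n>d$. If $d<n<N$, almost every $x$ lies in this range for some regular $u$.
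\end{lemma}

\begin{proof}
With $c=v(0)$ and $\Omega=I$, Proposition~\ref{prop:real} gives a smooth right inverse $v\mapsto u(v)$ of $u\mapsto v_u$. The latter map is thus a submersion at $u(v)$. Since $m\ge2$, a generic $v$ has degree $d$ and entries without a common zero. So $u(v)$ is regular for generic $v$.

Any linear function of the sample is $\ell(B)X_n$ for a row polynomial $\ell$ of degree less than $n$. At $\sigma=0$ its variance vanishes iff every coefficient of $\ell\Psi$ is a multiple of $c$. Equivalently, $\ell=\phi v_u$ for a rational scalar function $\phi$. At a regular $u$, this $\phi$ must be a polynomial of degree less than $n-d$. This identifies the kernel of $\Gamma_n(u,0)$, and hence its range.

For $n=N-1$ the last assertion follows from Lemma~\ref{lem:hankel} on taking $u=u(v(x))$. For smaller $n$, extend $x$ to length $N-1$ and use Fubini's theorem.
\end{proof}

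\begin{proof}[Proof of Theorem~\ref{thm:ml}]
Let $n\ge N$. For almost every $x$, the smallest eigenvalue $\lambda(x)$ of $\cH(x)\cH(x)'$ is positive. Let $D$ be the matrix of the linear map $x\mapsto(\Sigma^{-1/2}M(B)x_t)_{d<t\le n}$. By \eqref{adj}, $D\Gamma_nD'\le4^{mq}I$. Since $M(0)=I$, it follows that
\begin{equation}
x'\Gamma_n^{-1}x\ \ge\ 4^{-mq}|Dx|^2\ \ge\ 4^{-mq}\lambda(x)\tr\Sigma^{-1}. \label{quad}
\end{equation}
Every prediction error variance based on a finite past dominates $\Sigma$, so $\det\Gamma_n\ge(\det\Sigma)^n$. For $\delta>0$ the function $(\det\Sigma)^{-n/2}\exp(-\delta\tr\Sigma^{-1})$ is bounded. Hence so is $\cL$.

Next let $d<n<N$. By Lemma~\ref{lem:range}, almost every $x$ equals $\Gamma_n(u,0)y$ for some regular $u$ and some $y$. Then $x'\Gamma_n(u,\sigma)^{-1}x\le y'\Gamma_n(u,0)y$ for all $\sigma>0$, while $\det\Gamma_n(u,\sigma)\to0$ as $\sigma\downarrow0$. So $\cL$ is unbounded.

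The remaining case $n\le d$ follows by passing to a submodel, because
\begin{equation}
\mbox{if $n<N$, there are $p'\le p$ and $q'\le q$ with $d'<n<N'$,} \label{sub}
\end{equation}
where $d',N'$ correspond to $(p',q')$. To see this, raise the orders from $(0,0)$ to $(p,q)$ one unit at a time, and stop as soon as $n<N'$. If this happens at $(0,0)$, then $d'=0<n$. Otherwise the preceding values $d'',N''$ satisfy $n\ge N''\ge d''+m>d'$.
\end{proof}

The negative parts of Theorems~\ref{thm:risk} and \ref{thm:prop} use the fact that averaging over $u$ hides a small value of $\sigma$. For a probability density $w$ on the set of values of $u$, let $Q_\sigma=\int\PP_{(u,\sigma)}w(u)\dd u$ be the resulting law of $X$.

\begin{lemma}\label{lem:mix}
Let $n<N$. For almost every $x$ there is a continuous, compactly supported $w$ such that, as $\sigma\downarrow0$, $Q_\sigma$ converges in total variation to a law $Q_0$ with a Lebesgue density that is positive near $x$. If $n\le N-m$, then $w$ can be chosen so that the joint law of $X$ and the $m-1$ free entries of $c$ also converges in total variation to a law with a density.
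\end{lemma}

\begin{proof}
Choose a regular $u_0$ with $x$ in the range of $\Gamma_n(u_0,0)$. Let $w$ be positive at $u_0$ and supported in a small ball of regular points. On this ball $\Gamma_n(u,0)$ has constant rank, so it equals $\Lambda(u)\Lambda(u)'$ with $\Lambda$ analytic and of full column rank. Under $\PP_{(u,\sigma)}$, the sample has the law of
\[
f_\sigma(u,\xi)=\Lambda(u)\xi+\sqrt\sigma\,\Big(\sum_{j\ge0}\Psi_j(u)e_m\zeta_{t-j}\Big)_{1\le t\le n},
\]
where the $\zeta_t$ and the entries of $\xi$ are independent standard normal variables. The $\Psi_j$ and their derivatives decay geometrically, uniformly on the ball. Hence, for almost every $\zeta$, $f_\sigma\to f_0$ in $C^1$ on compact sets.

We claim that $f_0$ is a submersion almost everywhere, and in particular at the point $(u_0,\xi_0)$ that it maps to $x$. This is clear if $n\le d$. If $n>d$, the derivatives in $\xi$ span the kernel of the map $y\mapsto v_u\cH(y)$. Differentiating the identity $v_u\cH(f_0)=0$ in $u$ gives
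\begin{equation}
v_u\cH(\delta f_0)=-\delta v\,\cH(f_0), \label{diff}
\end{equation}
where $\delta v$ can be any tangent vector of $\cA_d$. These vectors and $v_u$ together span all row vectors. So the right side of \eqref{diff} fills $\R^{n-d}$ whenever $\cH(f_0)$ has full column rank, and then $f_0$ is a submersion. By Lemma~\ref{lem:hankel} we may assume that the rank condition holds at $(u_0,\xi_0)$. By analyticity it holds almost everywhere. This proves the claim, and shows that $Q_0$ has a density that is positive near $x$.

Convergence in total variation now follows by a standard argument. Approximate the density of $(u,\xi)$ in $L^1$ by a finite sum of continuous functions, each supported inside a small ball on which $f_0$ can be completed by linear coordinates to a diffeomorphism. For small $\sigma$ the same coordinates complete $f_\sigma$, and the change of variables formula shows that the images of each summand converge in $L^1$. This gives convergence for fixed $\zeta$. Dominated convergence removes the conditioning.

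Finally, let $n\le N-m$. If $n>d$, then $n-d\le md$. By Lemma~\ref{lem:hankel} with $d-1$ in place of $d$, we may assume that the last $md$ rows of $\cH(x)$ have full column rank. The right side of \eqref{diff} then fills $\R^{n-d}$ even under the restriction $\delta c=\delta v(0)=0$. So $(u,\xi)\mapsto(c,f_0)$ is a submersion almost everywhere, as it plainly is if $n\le d$. The preceding argument applies to this map.
\end{proof}

The positive parts of Theorem~\ref{thm:risk} use the following lemma. Its proof applies the Levinson recursion to the random vectors themselves.

\begin{lemma}\label{lem:lev}
Let $\{U_t\}$ be a mean zero stationary Gaussian process in $\R^k$ such that $k$ consecutive terms are almost surely linearly independent. Define $\alpha_{t,j}$ by $U_t=\sum_{j=1}^k\alpha_{t,j}U_{t-j}$. Then $\E\log(1+\sum_j|\alpha_{t,j}|)$ is bounded by a constant depending only on $k$.
\end{lemma}

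\begin{proof}
Let $G_j(s)$ be the Gram determinant of $U_s,\ldots,U_{s-j+1}$, with $G_0=1$. For $j\le k$ it is a nonzero polynomial of degree $2j$ in Gaussian variables. The Carbery--Wright inequality \cite{cw} states that a nonzero polynomial $G$ of degree at most $l$ in Gaussian variables satisfies
\[
\PP\big(|G|\le\epsilon\,(\E G^2)^{1/2}\big)\le Cl\epsilon^{1/l},\qquad\epsilon>0,
\]
with an absolute constant $C$. Together with Markov's inequality, it bounds $\E|\log G_j(s)-\frac12\log\E G_j(s)^2|$ in terms of $k$. By stationarity, $\E|\log G_j(s)-\log G_j(s-1)|$ is bounded too. Hence $\E\log\rho$ is bounded in terms of $k$, where
\[
\rho=\max\big\{(G_j(s)/G_j(s-1))^{\pm1/2}:\ 1\le j\le k,\ t-k<s\le t\big\}.
\]

Let $f_j(s)$ and $g_j(s)$ be the residuals of $U_s$ and $U_{s-j-1}$ after Euclidean projection on the span of $U_{s-1},\ldots,U_{s-j}$. For $j<k$ we have $|f_j(s)|^2/|g_j(s)|^2=G_{j+1}(s)/G_{j+1}(s-1)$ and
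\[
f_{j+1}(s)=f_j(s)-\kappa\,g_j(s),\qquad g_{j+1}(s+1)=g_j(s)-\tilde\kappa\,f_j(s),
\]
where $\kappa,\tilde\kappa$ are the projection coefficients. By the Cauchy--Schwarz inequality, $|\kappa|,|\tilde\kappa|\le\rho$ for $t-k<s\le t$. After $k$ steps, $f_k(t)=0$ is expressed as $U_t$ minus a combination of $U_{t-1},\ldots,U_{t-k}$, and the recursion gives $1+\sum_j|\alpha_{t,j}|\le(1+\rho)^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
{\it Constructions.} Apply Lemma~\ref{lem:lev} to $U_t=\mathrm{Vec}(X_{t-1},\ldots,X_{t-d})$, with $k=md$. Its hypothesis holds by Lemma~\ref{lem:hankel} with $d-1$ in place of $d$. Put
\[
\widehat X_t=\sum_{j=1}^k\alpha_{t,j}X_{t-j},\qquad\varepsilon_t=X_t-\widehat X_t,\qquad\bar\varepsilon_t=\Sigma^{-1/2}\varepsilon_t .
\]
The forecast $\widehat X_t$ uses the preceding $k+d=N-m$ observations. By \eqref{adj}, $X_t$ is a fixed linear function of $U_t$ plus $W_t=b(B)Z_t$. Therefore $\varepsilon_t=W_t-\sum_j\alpha_{t,j}W_{t-j}$. Since $\E_\theta|\Sigma^{-1/2}W_t|^2\le m4^{mq}$, Lemma~\ref{lem:lev} gives
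\begin{equation}
\sup_\theta\E_\theta\log(1+|\bar\varepsilon_t|)<\infty. \label{resid}
\end{equation}
This is the positive part of (c).

If $n\ge N$, the matrix $S=[\varepsilon_{n-m+1},\ldots,\varepsilon_n]$ is a function of the sample. Put $\bar S=\Sigma^{-1/2}S$. Given the past, $\bar\varepsilon_t$ is normal with identity covariance. Its distance from the span of the earlier columns of $\bar S$ is thus at least the modulus of a conditionally normal variable of variance one. So the negative part of the logarithm of this distance has bounded mean. The product of the $m$ distances is $|\det\bar S|$, and with \eqref{resid} we obtain
\begin{equation}
\sup_\theta\E_\theta\big|\log|\det\bar S|\big|<\infty. \label{detS}
\end{equation}
Hence $T=\log\det(SS')$ has the property stated in (a).

For (b), take the multivariate Cauchy density
\[
g(y\mid X)=C_m|\det S|^{-1}\big(1+|S^{-1}(y-\widehat X_{n+1})|^2\big)^{-(m+1)/2}.
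\]
Since $S^{-1}\varepsilon_{n+1}=\bar S^{-1}\bar\varepsilon_{n+1}$, Cramer's rule, \eqref{resid} and \eqref{detS} show that $-\E_\theta\log g(X_{n+1}\mid X)-\frac12\log\det\Sigma$ is bounded above. On the other hand, $-\E_\theta\log p_\theta(X_{n+1}\mid X)\ge\frac12\log\det\Sigma$. So the risk is bounded.

{\it Impossibility in (a).} Let $n<N$ and take $w$ from Lemma~\ref{lem:mix}. The law of any randomized statistic $T$ under $Q_\sigma$ converges in total variation. Hence, for every constant $C$,
\begin{equation}
\int\PP_{(u,\sigma)}(T\le\log\sigma+C)\,w(u)\dd u\longrightarrow0\qquad(\sigma\downarrow0). \label{tight}
\end{equation}
By \eqref{coords}, $\log\det\Sigma-\log\sigma$ is bounded on the support of $w$. The assertion follows.

{\it Impossibility in (b).} By \eqref{sub} we may assume that $d<n<N$. Let $V_n$ be the conditional variance of $X_{n+1}$ given $X$. It is bounded for $u$ in the support of $w$ and $\sigma\le1$. Also $cV_nc'\le\mathrm{Var}(v_u(B)X_{n+1})\le4^{mq}\sigma$. Hence $\det V_n\lesssim\sigma$.

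Suppose that $g$ has bounded risk. The negative part of $\log(p_\theta/g)$ has mean at most one, so $\E_\theta|\log(p_\theta/g)|$ is bounded. Moreover, $-2\log p_\theta(X_{n+1}\mid X)-\log\det(2\pi V_n)$ has the $\chi^2_m$ distribution. There is thus a constant $C$ such that the set
\[
\{(x,y):\ g(y\mid x)\ge e^{-C}p_\theta(y\mid x),\ \ -2\log g(y\mid x)\le\log\sigma+C\}
\]
contains $(X,X_{n+1})$ with probability at least $1/2$, for all these $\theta=(u,\sigma)$. Draw $Y$ from $g(\cdot\mid X)$. The same set contains $(X,Y)$ with probability at least $e^{-C}/2$. The randomized statistic $T=-2\log g(Y\mid X)$ is almost surely finite, and it contradicts \eqref{tight}.

{\it Impossibility in (c).} Apply the last part of Lemma~\ref{lem:mix} to $n+1\le N-m$ observations. Under the limiting joint law, $c(X_{n+1}-\widehat X_{n+1})\neq0$ almost surely. So the mixture probability of $|c(X_{n+1}-\widehat X_{n+1})|\le C\sqrt\sigma$ tends to zero. It remains to note that $|cy|\le\sqrt\sigma\,|\Sigma^{-1/2}y|$ for every $y$.
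\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pencil}]
Write $P(z)=P_0(I-zY)$. The eigenvalues of $Y$ lie in the unit disc, and
\[
|\det P_0|^{\eta-R-1}\dd P_0\dd P_1=|\det P_0|^{\eta-1}\dd P_0\dd Y .
\]

{\it Triangular coordinates.} Almost every $Y$ equals $QTQ'$, where $Q$ is orthogonal and $T$ is block upper triangular with diagonal blocks
\[
(\lambda)\qquad\mbox{or}\qquad\begin{pmatrix}\mu&t\\-\tilde t&\mu\end{pmatrix},\quad t\ge\tilde t>0 .
\]
There are finitely many block patterns, and we fix one. By \cite{edelman}, the Jacobian with respect to Haar measure in $Q$ and the free entries of $T$ is a constant times the product of the factors $t-\tilde t$ and of the distances between eigenvalues in different blocks. The distances are at most two. Put $\tilde t=\omega^2/t$, so that the eigenvalues of the block are $\mu\pm i\omega$ with $0<\omega<1$. For fixed $t$ we have $(t-\tilde t)\dd\tilde t\le2\dd\omega$. The density is therefore bounded with respect to $Q$, the {\it eigenvalue parameters} $\lambda,\mu,\omega\in[-1,1]$, and the entries $t_{ij}$, $i<j$, of $T$.

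For fixed $Q$ write $P_0Q=Q_1U$, with $Q_1$ orthogonal and $U$ upper triangular with positive diagonal. Then $\mathrm dP_0$ is a constant times $\prod_iu_{ii}^{R-i}\dd U\dd Q_1$. With $V=UT$ we have $P=Q_1(U-zV)Q'$. So $U$ and $V$ are bounded, and $\|\wedge^jP\|=\|\wedge^j(U-zV)\|$.

For $i<j$, the entry $v_{ij}$ equals $u_{ii}t_{ij}$ plus a function of $U$, the eigenvalue parameters and the $t_{kl}$ with $i<k<l$. The change from $(t_{ij})_{i<j}$ to $(v_{ij})_{i<j}$ is thus triangular, with Jacobian $\prod_iu_{ii}^{R-i}$. After $Q$ and $Q_1$ are integrated out, our measure is at most a constant times
\begin{equation}
\prod_iu_{ii}^{\eta-1}\dd u_{ii}\ \times\ \mathrm d(\mbox{eigenvalue parameters})\ \times\ \prod_{i<j}\mathrm du_{ij}\dd v_{ij}, \label{tri}
\end{equation}
with every variable in a bounded interval. The first two factors have finite mass. Fix their variables, and call $(u_{ij},v_{ij})$, $j>i$, the free variables of row $i$.

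The entries of $U-zV$ on or below the diagonal in column $i$ are now constants, unless $i$ is the first index of a $2\times2$ block. In that case they depend on $u_{i,i+1}$ and on $t_{i,i+1}=(v_{i,i+1}-\mu u_{i,i+1})/u_{ii}$. In both cases they involve no free variables other than those of row $i$.

{\it Successive integration.} For $i<j\le R$, let $\Delta_{ij}(z)$ be the minor of $U-zV$ with rows $i,\ldots,i+R-j$ and columns $j,\ldots,R$. Put $\Delta_{i,R+1}=1$ and
\[
D_{ij}=|\Delta_{ij}(0)\Delta_{ij}(1)|^{-\gamma}.
\]
The minors $\Delta_{12},\ldots,\Delta_{1R}$ have sizes $R-1,\ldots,1$. Hence
\[
\prod_{j=1}^{R-1}\|\wedge^jP\|^{-2\gamma}\lesssim\prod_{j=2}^RD_{1j}.
\]
By the preceding paragraph, $\Delta_{ij}$ depends only on the pairs $(u_{il},v_{il})$ with $l\ge j$ and on the free variables of later rows. Moreover,
\[
\Delta_{ij}(z)=(u_{ij}-zv_{ij})\Delta_{i+1,j+1}(z)+\mbox{terms not involving }(u_{ij},v_{ij}).
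\]
On a bounded interval, $\int|\alpha y+\beta|^{-\gamma}\dd y\lesssim|\alpha|^{-\gamma}$ uniformly in $\beta$. Using this in the two coordinates $u_{ij}$ and $u_{ij}-v_{ij}$ gives
\[
\iint D_{ij}\dd u_{ij}\dd v_{ij}\lesssim D_{i+1,j+1}.
\]
Integrate $\prod_{j>i}D_{ij}$ over the pairs of row $i$, in the order $j=i+1,\ldots,R$. At each step only one factor involves the pair being integrated. The result is at most a constant times $\prod_{j>i+1}D_{i+1,j}$. Doing this for $i=1,\ldots,R-1$ leaves a constant that does not depend on the fixed variables. By \eqref{tri} the integral is finite.
\end{proof}

The next lemma allows the orders to be raised.

\begin{lemma}\label{lem:pad}
Let $0<\rho<1$, and let $\mathcal Y$ be a closed ball of $m\times m$ matrices, each having distinct real eigenvalues in $(\rho,1)$. Let $\Phi$ range over the polynomials of degree at most $p$ with $\Phi(0)=I$ and inverse roots of modulus less than $\rho$. Then the map $(\Phi,Y)\mapsto\Phi(z)(I-Yz)$, $Y\in\mathcal Y$, is injective, and its absolute Jacobian lies between two positive constants.
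\end{lemma}

\begin{proof}
Put $\tilde\Phi(\lambda)=\lambda^p\Phi(1/\lambda)$, and let $Yy_i=\mu_iy_i$. The product $\tilde\Phi(\lambda)(\lambda I-Y)$ is singular in $(\rho,1)$ exactly at the $\mu_i$, with kernels spanned by the $y_i$. So it determines $Y$, and then $\Phi$.

The differential of the product is $\delta\tilde\Phi\,(\lambda I-Y)-\tilde\Phi\,\delta Y$. Passing to the quotient and remainder on right division by $\lambda I-Y$ is a linear change with unit Jacobian. The quotient is $\delta\tilde\Phi$ plus a linear function of $\delta Y$. The remainder maps $y_i$ to $-\tilde\Phi(\mu_i)\,\delta Y\,y_i$. The absolute Jacobian is therefore $\prod_i|\det\tilde\Phi(\mu_i)|$. Since $\det\tilde\Phi$ is monic with all zeros in $|\lambda|<\rho$, this is bounded above and away from zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vol}]
{\it Divergence.} Consider the parameters
\begin{equation}
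\Sigma\ge I,\qquad\Phi=\Sigma^{1/2}\Phi^0\Sigma^{-1/2},\qquad\Theta=\Sigma^{1/2}\Theta^0\Sigma^{-1/2}, \label{conj}
\end{equation}
with $(\Phi^0,\Theta^0)$ in a small ball around $(I,I)$. Conjugation has unit Jacobian, and $H\lesssim(\det\Sigma)^{1/2}$ on this set. The integral $\int_{\Sigma\ge I}(\det\Sigma)^{-s/2-a}\dd\Sigma$ diverges if $s\le2m-2a$, because a single large eigenvalue $\lambda$ carries the measure $\lambda^{m-1}\dd\lambda$.

{\it Reduction to a local estimate.} Let $s>2m-2a$ and $\beta=2-2a>0$. Introduce $A(z)=\Theta(z)A_0$, where $A_0$ is any matrix with $A_0A_0'=\Sigma$, and put
\[
K=\Phi^{-1}A,\qquad h_k=\|\det\Phi\cdot\wedge^kK\|,\qquad\nu_\beta=|\det A_0|^{\beta-mq-1}\dd\Phi\dd A .
\]
Up to sign, the entries of $\det\Phi\cdot\wedge^kK$ are the maximal minors of $[\Phi,A]$ with $k$ columns from $A$. Thus $H^2=\sum_{k=0}^mh_k^2$, with $h_0\ge1$ and $h_m\ge|\det A_0|$. We have $\mathrm dA=|\det A_0|^{mq}\dd\Theta\dd A_0$, and $\mathrm dA_0$ induces a multiple of $(\det\Sigma)^{-1/2}\dd\Sigma$. So $\nu_\beta$, restricted to stable pairs $(\Phi,A)$, induces a multiple of $\pi_a$.

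For $\eta>0$ and $0<\gamma<1$, let $\mu$ be the measure $\prod_{k=1}^{m-1}h_k^{-2\gamma}\,\nu_\eta$ on stable pairs. We shall prove that
\begin{equation}
\mu\{h_1\le1\}<\infty . \label{local}
\end{equation}
Assume this for the moment. Scaling $A$ gives
\[
\mu\{h_1\le t\}=t^\epsilon\mu\{h_1\le1\},\qquad\epsilon=m(m-1)(1-\gamma)+m\eta .
\]
Put $\alpha=s-\beta-2(m-1)>0$, and choose $\eta\le\beta$ and $\gamma$ so that $\epsilon<\alpha$. Then
\[
\int H^{-s}\dd\nu_\beta=\int H^{-s}|\det A_0|^{\beta-\eta}\prod_{k=1}^{m-1}h_k^{2\gamma}\dd\mu\le\int\max(1,h_1)^{-\alpha}\dd\mu<\infty ,
\]
as required.

It remains to prove \eqref{local}. Rescaling $z$ or $A$ multiplies $\nu_\eta$ by a constant and changes each $h_k$ by a factor bounded above and below. So \eqref{local} is equivalent to the same statement with any other bound on $h_1$, and with all inverse roots confined to any smaller disc about zero.

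{\it Step 1: raising the orders.} Confine the inverse roots to $|\lambda|<1/2$, and take $\mathcal Y$ as in Lemma~\ref{lem:pad} with $\rho=1/2$. Replacing $\Phi$ by $\Phi(I-Yz)$ replaces $K$ by $(I-Yz)^{-1}K$. By Parseval's identity, each $h_k$ changes by a factor bounded above and below. Integrating over $Y\in\mathcal Y$ and using the lemma, we see that \eqref{local} for $(p+1,q)$ implies \eqref{local} for $(p,q)$.

Similarly, write $A=A_0\widehat\Theta$, so that $\nu_\eta=|\det A_0|^{\eta-1}\dd\Phi\dd\widehat\Theta\dd A_0$ for every $q$. Replacing $\widehat\Theta$ by $\widehat\Theta(I-Yz)$ replaces $K$ by $K(I-Yz)$. So \eqref{local} for $(p,q+1)$ also implies \eqref{local} for $(p,q)$. We may therefore assume that $p\ge1$ and $q=p+1$. Put $r=mp$ and $R=r+m=mq$.

{\it Step 2: a bounded realization.} Now confine the inverse roots to $|\lambda|<1/4$, and let $h_1\le1$. Then $K=\sum_jK_jz^j$ is uniformly bounded on $|z|\le3$, so $\|K_j\|\lesssim3^{-j}$. For fixed $\Phi$, the change from $A$ to $(K_0,\ldots,K_{p+1})$ has unit Jacobian, and $K_0=A_0$.

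Let $F_0$ be the $r\times r$ companion matrix with identity blocks just above the diagonal and last block row $[\Phi_p,\ldots,\Phi_1]$. Let $C_0=[I,0,\ldots,0]$, and let $G_0$ have block rows $K_2,\ldots,K_{p+1}$. For an invertible $r\times r$ matrix $O$, put
\[
F=O^{-1}F_0O,\qquad G=O^{-1}G_0,\qquad C=C_0O .
\]
Then $\det\Phi(z)=\det(I-zF)$ and $K(z)=K_0+K_1z+z^2C(I-zF)^{-1}G$. The block rows of $O$ are $O_j=CF^j$, $0\le j<p$. So the map $(O,\Phi,G_0)\mapsto(F,G,C)$ is injective. We claim that
\begin{equation}
\mathrm dF\dd G\dd C=|\det O|^{-r}\dd O\dd\Phi\dd G_0. \label{haar}
\end{equation}
Put $O_p=CF^p$. The relations $\delta O_0=\delta C$ and $\delta O_{j+1}-\delta O_jF=O_j\,\delta F$ show that $(F,C)\mapsto(O,O_p)$ has Jacobian $|\det O|^r$. For fixed $O$, the identity $O_p=[\Phi_p,\ldots,\Phi_1]O$ gives $\mathrm dO_p=|\det O|^m\dd\Phi$, while $\mathrm dG=|\det O|^{-m}\dd G_0$. This proves \eqref{haar}.

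The matrix $W=\sum_{j\ge0}4^j(C_0F_0^j)'C_0F_0^j$ is positive definite and solves the Stein equation $W=4F_0'WF_0+C_0'C_0$. For $O=W^{-1/2}$ we get
\[
4F'F+C'C=I,\qquad G'G=\sum_{j\ge0}4^jK_{j+2}'K_{j+2}.
\]
Let $\mathcal N$ be a small fixed neighborhood of $I$. For all $O\in W^{-1/2}\mathcal N$, the operator norm of $F$ is at most $2/3$, and $G,C,K_0,K_1$ are uniformly bounded. Since $|\det O|^{-r}\dd O$ is Haar measure, the set $W^{-1/2}\mathcal N$ has a positive measure that does not depend on $\Phi$. By \eqref{haar}, it now suffices to bound
\begin{equation}
\int|\det K_0|^{\eta-R-1}\prod_{k=1}^{m-1}h_k^{-2\gamma}\dd F\dd G\dd C\dd K_0\dd K_1 \label{ss}
\end{equation}
over the bounded set of realizations so obtained.

{\it Step 3: passage to a pencil.} The $R\times R$ pencil
\[
S(z)=\begin{pmatrix}I-zF&-zG\\zC&K_0+zK_1\end{pmatrix}
\]
has Schur complement $K(z)$. Hence $\det S=\det A$, and $S$ is stable. On the unit circle, $S$ equals $\mathrm{diag}(I_r,K)$ multiplied on both sides by bounded matrices. There $|\det\Phi|\asymp1$ and $K$ is bounded. By Laplace expansion, the minors of $K$ of size greater than $k$ are dominated by those of size $k$. It follows that $\|\wedge^{r+k}S\|\lesssim h_k$ for $1\le k<m$. Also $\|\wedge^jS\|\lesssim1$ for $j\le r$.

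Finally, let $L_1$ range over a small neighborhood of $I_r$, let $L_2,L_3$ range over small neighborhoods of zero, and put
\[
P(z)=\begin{pmatrix}L_1&0\\L_2&I\end{pmatrix}S(z)\begin{pmatrix}I&L_3\\0&I\end{pmatrix},\qquad
P_0=\begin{pmatrix}L_1&L_1L_3\\L_2&L_2L_3+K_0\end{pmatrix}.
\]
The matrix $P_0$ determines $(L_1,L_2,L_3,K_0)$, and $P_1$ then determines $(F,G,C,K_1)$. This change of variables is a diffeomorphism, with Jacobian bounded away from zero on our bounded set. Its image is a bounded set of stable pencils, on which $|\det P_0|\asymp|\det K_0|$ and $\|\wedge^jP\|\asymp\|\wedge^jS\|$. So \eqref{ss} is at most a constant times the integral in Proposition~\ref{prop:pencil}. This proves \eqref{local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
Write $J_a(x)=\int\cL(\theta;x)\pi_a(\mathrm d\theta)$.

(a) By Tonelli's theorem,
\[
\int J_a(x)e^{-|x|^2/2}\dd x=\int\det(I+\Gamma_n(\theta))^{-1/2}\pi_a(\mathrm d\theta).
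\]
The matrix $I+\Gamma_n$ is the covariance matrix of a stationary process whose spectral density, relative to normalized arc length, is $I+KK^*$ with $K=\Psi\Sigma^{1/2}$. The Szeg\H{o}--Kolmogorov formula for the innovation variance \cite{hd} gives
\[
\frac1n\log\det(I+\Gamma_n)\ge\frac1{2\pi}\int_0^{2\pi}\log\det(I+KK^*)(e^{i\omega})\dd\omega .
\]
By the Cauchy--Binet formula, $\det(I+KK^*)\ge|\phi|^2/|\det\Phi|^2$ for each maximal minor $\phi$ of $[\Phi,\Theta\Sigma^{1/2}]$. The mean of $\log|\det\Phi|$ on the circle is zero. The geometric mean of $|\phi|$ is at least $2^{-\deg\phi}\|\phi\|$, by Mahler's inequality \cite{mahler}. Choosing the minor of largest norm yields
\[
\det(I+\Gamma_n)^{-1/2}\lesssim H^{-n}.
\]
If $n>2m-2a$, Theorem~\ref{thm:vol} now shows that $J_a$ is finite almost everywhere.

For fixed $x$ we have $\cL(\theta;x)\asymp(\det\Sigma)^{-n/2}$ on the set \eqref{conj}. As before, the integral over that set diverges if $n\le2m-2a$.

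(b) Let $n\ge N$. By \eqref{quad}, for almost every $x$ there is $\delta>0$ such that
\[
\cL(\theta;x)\le\cL(\theta;x/\sqrt2)\exp(-\delta\tr\Sigma^{-1})\qquad\mbox{for all }\theta .
\]
The function $(\det\Sigma)^{-a}\exp(-\delta\tr\Sigma^{-1})$ is bounded. So $J_a(x)$ is finite whenever $J_0(x/\sqrt2)$ is. Since $N\ge2m+1$, part (a) applies.

Let $n<N$, and take $x$ and $w$ as in Lemma~\ref{lem:mix}. By \eqref{coords}, and because $a\ge1$, every measurable set $D$ satisfies
\[
\int_0^1Q_\sigma(D)\,\frac{\mathrm d\sigma}\sigma\lesssim\int_DJ_a(y)\dd y .
\]
If $D$ has positive Lebesgue measure and lies in a small neighborhood of $x$, then $Q_\sigma(D)\to Q_0(D)>0$, and the left side is infinite. Hence $J_a=\infty$ almost everywhere in that neighborhood. Countably many such neighborhoods cover almost all of $\R^{mn}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
First let $p=q=1$. For $m\times m$ matrices $F$ and $C$ of operator norm at most $1/5$, with $C$ invertible, put
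\[
\Phi_1=CFC^{-1},\qquad\Theta_1=C-\Phi_1=C(C-F)C^{-1}.
\]
This map is injective with unit Jacobian, and all inverse roots have modulus at most $2/5$. Also $\Psi(z)=I+zC(I-zF)^{-1}$ is within $1/4$ of $I$ on the unit circle. For $\Sigma$ near $I$, the spectral density thus lies between two positive multiples of $I$. For fixed $x$, the likelihood is bounded away from zero on this set.

By orthogonal invariance of the ball in which $F$ varies,
\[
\int|(CFC^{-1})_{ij}|\dd F=\mbox{const}\cdot|C'e_i|\,|C^{-1}e_j| .
\]
The last factor is the reciprocal of the distance from row $j$ of $C$ to the hyperplane spanned by the other rows. Since $m\ge2$, this distance can tend to zero while all rows stay away from zero. The integral over $C$ therefore diverges. As $\Phi_1+\Theta_1=C$ is bounded, the same holds for $\Theta_1$.

For general orders, apply Lemma~\ref{lem:pad} $p-1$ times to $\Phi$ and $q-1$ times to $\Theta$, with eigenvalues in successive disjoint subintervals of $(1/2,1)$. The resulting map is injective, with Jacobian between two positive constants. The spectral density remains bounded above and below, and $\Phi_1$ and $\Theta_1$ change by bounded amounts. The divergence persists.
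\end{proof}

\end{document}
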